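\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\Pr}{\operatorname{\mathbb{P}}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}

\title{Exact rates of convergence for sample central moments\\
from singular distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution is singular of order $k$ if its $k$th sample central moment
$M_{k,n}$ has zero asymptotic variance. Afendras, Papadatos and Piperigou
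showed that such a distribution has two or three atoms, and that
$n(M_{k,n}-\mu_k)$ converges to a linear combination of chi-square variables.
We find the exact order of the error in this limit theorem. In the Wasserstein
distance it is $n^{-1/2}$ for every two-valued singular distribution and
$n^{-3/4}$ for every three-valued one. In the Kolmogorov distance it is
$n^{-1/2}$ if and only if one of two explicit random variables is lattice,
and it is $O(n^{-2/3})$ for almost every three-valued singular distribution.
We also prove the description of the singular distributions of odd order
that those authors conjectured.
\end{abstract}

\section{Introduction}

Consider a random sample of size $n$ from a distribution with $2k$ finite
moments. The sample central moment $M_{k,n}$ usually has normal fluctuations
of size $n^{-1/2}$ around its population value $\mu_k$. For some parent
distributions, called singular, the limiting variance vanishes.

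Abbasi (2008) treated examples with $k\le4$ by means of $U$-statistics.
Afendras, Papadatos and Piperigou (2018), cited below as APP, proved for every
$k$ that a singular distribution has at most three atoms. Their main theorem
identifies the weak limit of $n(M_{k,n}-\mu_k)$ as a multiple of a $\chi^2_1$
variable or a difference of two independent such multiples. It gives no rate.

General error bounds are known for related statistics. For degenerate
$U$-statistics with three moments, Liu et al.\ (2026) obtain the optimal
Kolmogorov rates $n^{-1/6}$ and $n^{-1/3}$ when the limit has one and two
chi-square components. Their Lemma 3.2 gives $O(n^{-1/2})$ for quadratic
polynomials in a normalized sum. Gaunt (2020) proves Wasserstein bounds of
order $n^{-1/2}$ for chi-square approximation. The faster rates in that paper
and in Gaunt and Sutcliffe (2023) concern smoother test functions.

For multinomial data, better bounds come from counting lattice points; see
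Esseen (1945) and Yarnold (1972). With three cells, Asylbekov, Zubov and
Ulyanov (2011) reach $O(n^{-50/73}(\log n)^{315/146})$ for power divergence
statistics. These are upper bounds for convex regions. The regions in our
problem are approximately bounded by hyperbolas, and we shall see that their
asymptotes can force an error of order $n^{-1/2}$.

Section~\ref{sec.not} fixes the notation and Section~\ref{sec.mot} summarizes
the results. Section~\ref{sec.class} classifies the singular distributions of
odd order. Section~\ref{sec.rate} contains the main theorem, whose proof
occupies the Appendix.

\section{Notation and Terminology}\label{sec.not}

Fix $k\ge2$. Let $X$ be non-degenerate with $\E|X|^{2k}<\infty$, and put
$U=X-\E X$ and $\mu_j=\E U^j$. For independent copies $X_1,\dots,X_n$ of $X$
with average $\bar X_n$, let
\[
M_{k,n}=\frac1n\sum_{i=1}^n(X_i-\bar X_n)^k,\qquad T_n=n(M_{k,n}-\mu_k).
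\]
Following APP, we call $X$ \emph{singular of order $k$} if
$\sqrt n(M_{k,n}-\mu_k)\to0$ in probability. This is equivalent to
\begin{equation}\label{sing}
U^k=\mu_k+k\mu_{k-1}U\quad\text{almost surely.}
\end{equation}
Such an $X$ takes two values if $k$ is even, and two or three if $k$ is odd.
The singular distributions with mean $0$ and variance $1$ form the set
$\CF_k^0$. By Lemmas 1 and 2 of APP, the number of singular Bernoulli
distributions is one for $k=2$, three for even $k\ge4$, and two for odd $k$.
In the last case their parameters are written $p_k>1/2$ and $1-p_k$.

Let $Y=U^{k-1}-\frac12(k-1)\mu_{k-2}U$, and let $(W_U,W_Y)$ be centered normal
with the covariance matrix of $(U,Y)$. Theorems 3 and 4 of APP state that, for
singular $X$,
\begin{equation}\label{limit}
T_n\xrightarrow{\ d\ }T=-kW_UW_Y,
\end{equation}
and express $T$ through chi-square variables. We measure the error by
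\[
D_n(x)=\Pr(T_n\le x)-\Pr(T\le x),\qquad
\Delta_{n,r}=\|D_n\|_{L^r(\R)},\quad 1\le r\le\infty .
\]
Thus $\Delta_{n,1}$ is the Wasserstein distance and $\Delta_{n,\infty}$ is the
Kolmogorov distance.

We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B\lesssim A$.
Implied constants, and the positive constants $C$ and $c_0$, may depend on
$k$, on the distribution of $X$ and on fixed exponents and cutoff functions.
They never depend on $n$, which is assumed large.

\section{Motivation and our contributions}\label{sec.mot}

To use \eqref{limit}, one needs to know to which distributions it applies and
how accurate it is. We obtain the following.

\begin{enumerate}
\item APP describe $\CF_k^0$ for even $k$ and for $k=3$. They conjecture that,
for odd $k\ge5$ too, it is parametrized by $\mu_k$ ranging over a symmetric
closed interval. We prove this.

\item We determine the exact order of $\Delta_{n,r}$, $1\le r\le2$, for every
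singular distribution. With three atoms it is $n^{-3/4}$, without any
arithmetic assumption, and we give an asymptotic formula for $r=2$.

\item We show that $\Delta_{n,\infty}\asymp n^{-1/2}$ precisely when $U$ or
$Y$ is a lattice variable, and in that case we find the order of
$\Delta_{n,r}$ for all $r$. For almost every three-valued singular
distribution, the order $n^{-3/4}$ persists for all $r<4$, and
$\Delta_{n,\infty}$ lies between the orders $n^{-3/4}$ and $n^{-2/3}$. We do
not close this last gap, which resembles the one in the Dirichlet divisor
problem.
\end{enumerate}

The combination of Poisson summation, stationary phase and mean squares comes
from lattice point theory; see Cram\'er (1922), Kendall (1948) and Bleher
(1992). For normal approximation, the dependence of the rate on Diophantine
properties of the atoms is the subject of Bobkov (2018).

\section{The singular distributions of odd order}\label{sec.class}

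\begin{theorem}\label{th.class}
Let $k\ge3$ be odd, and put
\[
\alpha_k=\frac{p_k^{k-1}-(1-p_k)^{k-1}}{[p_k(1-p_k)]^{k/2-1}}.
\]
The $k$th moment maps $\CF_k^0$ bijectively onto $[-\alpha_k,\alpha_k]$. The
member $X_\theta$ with $k$th moment $\theta$ is two-valued if
$|\theta|=\alpha_k$. For $|\theta|<\alpha_k$ it is three-valued, and its atoms
and their probabilities are analytic in $\theta$.
\end{theorem}

\begin{proof}
We fix the scale by $\mu_{k-1}=1/k$ instead of $\mu_2=1$. With $h(x)=x-x^k$,
\eqref{sing} shows that we must find all $U$ such that
\begin{equation}\label{system}
\E U=0,\qquad \E U^{k-1}=1/k,\qquad h(U)=c\ \text{ a.s.}
\end{equation}
for some constant $c$, which then equals $-\mu_k$. Reflection changes the sign
of $c$, so let $c\ge0$.

On $[0,\infty)$, $h$ has its maximum $c^*$ at $x^*=k^{-1/(k-1)}$. If
$c\ge c^*$, the equation $h=c$ has one root with $h'<0$, and possibly the root
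$x^*$. This is incompatible with $\E h'(U)=0$ and $\E U=0$. If $0\le c<c^*$,
there are three roots $-a,b,g$, with $a\ge1$ and $0\le b<x^*<g\le1$. Here $a$
and $b$ increase strictly with $c$.

The system \eqref{system} is solvable exactly when $(0,1/k)$ lies in the
triangle with vertices $(x,x^{k-1})$, $x\in\{-a,b,g\}$. The solution is then
unique, because $x^{k-1}$ is strictly convex. For $z\in\{b,g\}$ we have
$a^k+z^k=a+z$, so the side lying over $[-a,z]$ meets the vertical axis at
height
\[
\frac{za^{k-1}+az^{k-1}}{a+z}=a^{k-1}+z^{k-1}-1 .
\]
For $z=g$ this exceeds $1/k$. For $z=b$ it increases strictly with $c$, from
$0$ to a limit larger than $1/k$; let $c_k$ be the point where it equals
$1/k$. Hence \eqref{system} is solvable if and only if $|c|\le c_k$. The
solution is two-valued if $|c|=c_k$. Otherwise it is three-valued and analytic
in $c$.

Let $\nu(c)=\E U^2$. The standardized $k$th moment is the odd function
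$\theta(c)=-c\,\nu^{-k/2}$, and $|\theta(c_k)|=\alpha_k$ by the formula for
Bernoulli moments. It suffices to show that $\theta'<0$, that is,
\begin{equation}\label{mono}
\tfrac k2\,c\,\nu'(c)<\nu(c),\qquad 0\le c<c_k .
\end{equation}
This is clear if $c=0$, and also if $k=3$, since then $\nu=1/3$. Let $k\ge5$
and $c>0$. From $c/U=1-U^{k-1}$ we get $\E(1/U)=(1-1/k)/c$. Divide
$(U+a)(U-b)(U-g)=0$ by $U$, take expectations and use $c=b(1-b^{k-1})$. This
gives
\begin{equation}\label{var}
\nu=b(a-g)+ag\,\frac{1/k-b^{k-1}}{1-b^{k-1}} .
\end{equation}
Moreover,
\[
a'=\frac1{ka^{k-1}-1}\le\frac1{k-1}\le\frac1{kg^{k-1}-1}=-g',
\qquad b'=\frac1{1-kb^{k-1}} .
\]
Thus $a'/a+g'/g\le0$. The last term of \eqref{var} is therefore a product of
positive non-increasing factors, and $\nu'\le[b(a-g)]'$.

Since $c\le c_k$, we have $a^{k-1}\le1+1/k$. So $a\le1.05$ and
$c=a(a^{k-1}-1)\le1.05/k\le0.21$. Both $h(0.22)$ and $h(0.9)$ exceed $0.21$,
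so $b<0.22$ and $g>0.9$. It follows that $kb^{k-1}<0.012$ and
$g^{k-1}=1-c/g>0.76$, whence
\[
b'\le1.02,\qquad (a-g)'\le\frac1{k-1}+\frac1{0.76k-1}\le\frac{3.05}k .
\]
As $b$ and $a-g$ vanish at $c=0$, we obtain $\nu'\le6.3c/k$, and so
$\frac k2c\nu'\le3.15c^2<0.7/k$. On the other hand, \eqref{var} gives
$\nu\ge0.9\cdot0.988/k>0.88/k$. This proves \eqref{mono}.
\end{proof}

\section{Rates of convergence under singularity}\label{sec.rate}

Let $X$ be singular, and let $x_1<\dots<x_{d+1}$ be the values of $U$, so that
$d\in\{1,2\}$. Let $N\in\Z^d$ list the sample counts of the values other than
$x_2$, and let $\bp\in\R^d$ list their probabilities. Put
$\ell_j(u)=\sum_{i\ne2}(x_i^j-x_2^j)u_i$. By the binomial theorem,
$M_{k,n}-\mu_k=G(N/n-\bp)$, where
\[
G(u)=\sum_{j=0}^k\binom kj\bigl(\mu_j+\ell_j(u)\bigr)
\bigl(-\ell_1(u)\bigr)^{k-j}-\mu_k .
\]
The linear part of $G$ is $\ell_k-k\mu_{k-1}\ell_1$, which vanishes by
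\eqref{sing}. The quadratic part is
\[
Q(u)=\tfrac12u\cdot Au
=-k\ell_1(u)\bigl[\ell_{k-1}(u)-\tfrac12(k-1)\mu_{k-2}\ell_1(u)\bigr],
\]
with $A$ symmetric. We denote the cubic part by $K$. The limit $T$ is
distributed as $Q(V)$, where $V\sim N_d(0,\Sigma)$ and
$\Sigma=\operatorname{diag}(\bp)-\bp\bp^{\mathsf T}$. If $d=2$ and $y_i$ is
the value of $Y$ when $U=x_i$, then
\[
Q(u)=-k(\xi\cdot u)(\eta\cdot u),\qquad
\xi=(x_1-x_2,\,x_3-x_2),\quad \eta=(y_1-y_2,\,y_3-y_2).
\]

\begin{lemma}\label{lem.hess}
The matrix $A$ is invertible. It is indefinite if $d=2$.
\end{lemma}

\begin{proof}
If $d=2$, then $k$ is odd and $Y$ is a strictly convex function of $U$, so
$\xi$ and $\eta$ are linearly independent. If $d=1$, then $G(u)$ is a non-zero
multiple of $f(\bp+u)-f(\bp)$, where $f(p)=p(1-p)^k+(1-p)(-p)^k$. With
$t=p/(1-p)$,
\[
f'(p)=(1-p)^k\bigl[1-kt+(-1)^k(kt^{k-1}-t^k)\bigr].
\]
The positive zeros of the bracket correspond to the singular Bernoulli
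distributions. Their number, recalled in Section~\ref{sec.not}, equals the
number of sign changes of the coefficients. By Descartes' rule they are
simple, so $f''(\bp)\ne0$.
\end{proof}

From now on $m$ and $l$ range over $\Z^2\setminus\{0\}$.

\begin{definition}
A three-valued singular distribution is \emph{resonant} if
$\det(\xi,m)\det(\eta,m)=0$ for some $m$; equivalently, if $U$ or $Y$ is
supported by an arithmetic progression. It is \emph{Diophantine} if
\[
\min\{|\det(\xi,m)|,|\det(\eta,m)|\}\ge c_0|m|^{-3/2}\quad\text{for all }m.
\]
\end{definition}

Neither property is affected by a change of location or scale. For $d=2$ put
\[
v_m=2\pi A^{-1}m,\quad q(m)=-Q(v_m),\quad
\lambda_m=\tfrac12v_m\cdot\Sigma^{-1}v_m-iK(v_m),\quad
\gamma=|\det(A\Sigma)|^{-1/2}.
\]
Inverting $A$ shows that $q(m)$ is a non-zero constant times
$\det(\xi,m)\det(\eta,m)$. Finally, let
\begin{equation}\label{defA}
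\CA(\beta)=\frac{\gamma^2}{4\sqrt\pi}\sum_{q(m)=q(l)}
\frac{e^{2\pi i(l-m)\cdot\beta}}{(\lambda_m+\overline{\lambda_l})^{3/2}},
\qquad\beta\in\R^2 ,
\end{equation}
with the principal branch of the power. We can now state the main theorem.

\begin{theorem}\label{th.main}
Let $X$ be singular of order $k\ge2$.
\begin{enumerate}
\item[\rm(a)] If $X$ is two-valued, then $\Delta_{n,r}\asymp n^{-1/2}$ for
$1\le r\le\infty$.
\item[\rm(b)] If $X$ is three-valued, then $\Delta_{n,r}\asymp n^{-3/4}$ for
$1\le r\le2$. The series \eqref{defA} converges absolutely to a strictly
positive, continuous, periodic function, and
\[
n^{3/2}\Delta_{n,2}^2=\CA(n\bp)+o(1).
\]
\item[\rm(c)] If $X$ is resonant, then $\Delta_{n,r}\asymp n^{-1/2-1/(2r)}$
for $2\le r\le\infty$.
\item[\rm(d)] If $X$ is three-valued and not resonant, then
$\Delta_{n,\infty}=o(n^{-1/2})$.
\item[\rm(e)] If $X$ is Diophantine, then $\Delta_{n,r}\asymp n^{-3/4}$ for
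$1\le r<4$, and $n^{-3/4}\lesssim\Delta_{n,\infty}\lesssim n^{-2/3}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th.class} lets us say how often each case occurs, and show that
(d) cannot be sharpened.

\begin{corollary}
Let $k\ge3$ be odd, and consider $X_\theta$ for $|\theta|<\alpha_k$.
\begin{enumerate}
\item[\rm(a)] The resonant values of $\theta$ form a countable dense set.
\item[\rm(b)] Almost every $\theta$ is Diophantine, and so is every algebraic
$\theta$ that is not resonant.
\item[\rm(c)] For every positive sequence $\delta_n\to0$ there is a residual
set of non-resonant $\theta$ for which $\Delta_{n,\infty}>\delta_nn^{-1/2}$
infinitely often.
\end{enumerate}
\end{corollary}

\begin{proof}
We first check that the slopes $\xi_1/\xi_2$ and $\eta_1/\eta_2$ are not
constant. Use the normalization \eqref{system} and differentiate at $c=0$.
There the atoms are $-1,0,1$, the outer ones have probability $1/(2k)$ each,
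$\xi=(-1,1)$ and $\eta=(1,1)$. Also $x_1'=x_3'=-1/(k-1)$ and $x_2'=1$. Thus
$(\xi_1+\xi_2)'\ne0$ and
\[
(\eta_1-\eta_2)'=2+(k-1)\mu_{k-2}' .
\]
For $k=3$ this is $2$. For $k\ge5$, differentiating
$\mu_{k-2}=-c+\E[U^{k-2}(1-U^2)]$ gives $\mu_{k-2}'=-1+2/[k(k-1)]$, so it is
$3-k+2/k\ne0$.

Each slope is therefore a non-constant ratio of analytic functions of
$\theta$, and a local diffeomorphism off a discrete set. This proves (a).
Almost every real $t$ satisfies $|tm_2-m_1|\gtrsim|m|^{-3/2}$, by the
Borel--Cantelli lemma. So does every algebraic irrational, by the theorem of
Roth (1955). If $\theta$ is algebraic, the atoms and probabilities of
$X_\theta$ are the unique solution of a system of polynomial equations and
inequalities with algebraic coefficients, and hence are algebraic. This proves
(b).

The distributions of $T_n$ and $T$ are weakly continuous in $\theta$, so
$\Delta_{n,\infty}$ is lower semicontinuous. For each $j$, the set
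$\bigcup_{n\ge j}\{\theta:\sqrt n\,\Delta_{n,\infty}>\delta_n\}$ is thus open.
By Theorem~\ref{th.main}(c) it contains every resonant value. Baire's theorem
and (a) give (c).
\end{proof}

For example, the symmetric variable $X_0$ is resonant, so its Kolmogorov and
Wasserstein errors have the different orders $n^{-1/2}$ and $n^{-3/4}$.
Resonance also occurs for non-lattice $X$. If $k=3$, then $t=\xi_1/\xi_2$ takes
all values in $(-1-\sqrt3,-1]$, and $\eta_1/\eta_2=t(2-t)/(2t-1)$. This equals
$3/2$ at the irrational value $t=-(1+\sqrt7)/2$.

\appendix
\section{Proofs}

Put $R=\sqrt n$, $\ep=1/R$ and $G_\ep(v)=\ep^{-2}G(\ep v)$. Then
$T_n=G_\ep(V_n)$, where $V_n=\ep(N-n\bp)$ takes values in
$\Lambda_n=\ep(\Z^d-n\bp)$. Let $\varphi$ be the density of $V$. The local
Edgeworth expansion for lattice vectors (Bhattacharya and Ranga Rao, 1976,
Theorem 22.1) provides an odd polynomial $P$ such that
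\begin{equation}\label{llt}
\sum_{v\in\Lambda_n}(1+|v|^4)\,
\bigl|\Pr(V_n=v)-\ep^d\varphi(v)(1+\ep P(v))\bigr|=O(\ep^2).
\end{equation}
Fix a smooth even function $\chi$ that is non-increasing on $[0,\infty)$,
equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For a small
fixed $\rho>0$, define
\[
w(v)=\chi(\ep|v|/\rho)\,\varphi(v)(1+\ep P(v)),\qquad
\CE(g)=\ep^d\sum_{v\in\Lambda_n}g(v)-\int_{\R^d}g .
\]
We shall use van der Corput's lemma (Stein, 1993, Chapter VIII): if
$\vartheta$ is real, $\vartheta'$ is monotone and
$|\vartheta^{(j)}|\ge\lambda$ on an interval, where $j=1$ or $2$, then on that
interval
$|\int ge^{i\vartheta}|\lesssim\lambda^{-1/j}(\sup|g|+\int|g'|)$.

\begin{lemma}\label{lem.red}
Uniformly over Borel functions $f$ with $|f(x)|\le1+x^2$,
\[
\E f(T_n)-\E f(T)=\CE\bigl(w\,f(G_\ep)\bigr)+O(\ep^2).
\]
\end{lemma}

\begin{proof}
We have $|G_\ep(v)|\lesssim|v|^2$ for $|\ep v|\le2$, a region containing the
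supports of $V_n$ and $w$. By \eqref{llt} and the Gaussian decay of $\varphi$,
$\E f(T_n)=\ep^d\sum_{\Lambda_n}wf(G_\ep)+O(\ep^2)$.

By Lemma~\ref{lem.hess} and the Morse lemma, there is a local diffeomorphism
$\Phi(y)=y+\Phi_2(y)+O(|y|^3)$, with $\Phi_2$ quadratic, such that
$G\circ\Phi=Q$. For small $\rho$, the substitution $v=\Phi(\ep y)/\ep$ is valid
on the support of $w$ and turns $G_\ep(v)$ into $Q(y)$. By Taylor's formula it
turns $w(v)\,dv$ into
\[
\bigl\{\varphi(y)+\ep[\varphi P+\operatorname{div}(\varphi\Phi_2)](y)
+O(\ep^2e^{-c_0|y|^2})\bigr\}\,dy .
\]
The cutoff matters only for $|y|\gtrsim R$, where the remainder absorbs all
terms. The square bracket is odd and $f(Q)$ is even, so
$\int wf(G_\ep)=\E f(T)+O(\ep^2)$.
\end{proof}

The next lemma is a weighted form of the principle of Davenport (1951).

\begin{lemma}\label{lem.dav}
Let $E$ be the set $\{G_\ep\le x\}$ or its complement. For every Schwartz
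function $g$,
\[
|\CE(g\one_E)|\lesssim\ep\int\sup_{|z-v|\le\ep}|\nabla g(z)|\,dv .
\]
Consequently $|D_n(x)|\lesssim\ep/(1+x^2)$.
\end{lemma}

\begin{proof}
A line meets $E$ in at most $k+1$ intervals. Along a line, the variation of
$g\one_E$ is therefore $O(\int|\nabla g|)$. A Riemann sum of step $\ep$ differs
from the integral by at most $\ep$ times the variation. Replacing sums by
integrals, one coordinate at a time, gives the first claim.

For bounded $x$, the second claim follows from Lemma~\ref{lem.red} with $g=w$.
For large $|x|$, apply Lemma~\ref{lem.red} to $1+x^2$ times the indicator of
the tail beyond $x$. The corresponding set $E$ meets the support of $w$ only
where $|v|\ge c_0|x|^{1/2}$. So we may take
$g=w\,[1-\chi(|v|/(c_0|x|^{1/2}))]$, for which the integral above decays
exponentially in $|x|$.
\end{proof}

In Lemmas \ref{lem.four}--\ref{lem.sup} we assume $d=2$. For $j=0,1,2$, put
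\[
\psi_j(t)=\E\bigl(T_n^je^{itT_n}\bigr)-\E\bigl(T^je^{itT}\bigr).
\]
Then $\psi_j(-t)=\overline{\psi_j(t)}$, and the Fourier transform
$\int e^{itx}D_n(x)\,dx$ equals $i\psi_0(t)/t$.

\begin{lemma}\label{lem.four}
For $|t|\le1$ we have $\psi_j(t)=O(\ep^2)$. Uniformly for $\tau\ge\ep$,
\[
\psi_j(R\tau)=\frac{S_j(\tau)}{R\tau}+O(\ep^2),\qquad
S_j(\tau)=\sum_mb_{j,m}(\tau)\,e^{iRq(m)/\tau+i\omega_m(\tau)} .
\]
Here $b_{j,m}$ and the real functions $\omega_m$ depend on $n$, and for every
$L$
\begin{equation}\label{symb}
|b_{j,m}|+\tau|b_{j,m}'|\lesssim(1+|m|/\tau)^{-L},\qquad
|\omega_m'|+\tau|\omega_m''|\lesssim(|m|/\tau)^3 .
\end{equation}
For fixed $m$, uniformly on compact subsets of $(0,\infty)$,
\begin{equation}\label{coef}
b_{0,m}(\tau)e^{i\omega_m(\tau)}
=\gamma\,e^{-2\pi in\,m\cdot\bp}e^{-\lambda_m/\tau^2}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
In this proof replace $G$ by $Q+\chi(|u|/(2\rho))(G-Q)$. This does not alter
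$G_\ep$ on the support of $w$. The Hessian of $G_\ep$ is now everywhere within
$O(\rho)$ of $A$, and the higher derivatives are bounded uniformly in $n$. For
small $\rho$, $\nabla G_\ep$ is a uniformly bi-Lipschitz diffeomorphism of
$\R^2$ fixing $0$. The functions $w_j=wG_\ep^j$ are bounded in the Schwartz
space. Lemma~\ref{lem.red} and Poisson summation give
\begin{equation}\label{pois}
\psi_j(t)=\sum_me^{-2\pi in\,m\cdot\bp}
\int w_j(v)e^{itG_\ep(v)-2\pi iR\,m\cdot v}\,dv+O(\ep^2).
\end{equation}
For $|t|\le1$ the integrals are $O((R|m|)^{-3})$, which proves the first claim.

Let $t\ge1$ and $\zeta\in\R^2$. Define $v(\zeta)=(\nabla G_\ep)^{-1}(\zeta)$ and
\[
\Psi_\ep(\zeta)=G_\ep(v(\zeta))-\zeta\cdot v(\zeta),\qquad
f_\zeta(z)=G_\ep(v(\zeta)+z)-G_\ep(v(\zeta))-\zeta\cdot z .
\]
For $\zeta=2\pi Rm/t$, the integral in \eqref{pois} is
$t^{-1}e^{it\Psi_\ep(\zeta)}a(t,\zeta)$, where
\[
a(t,\zeta)=t\int w_j(v(\zeta)+z)\,e^{itf_\zeta(z)}\,dz .
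\]
Note that $|v(\zeta)|\asymp|\zeta|$ and $|\nabla f_\zeta(z)|\asymp|z|$. Suppose
that $g$ and each of its derivatives are $O((1+|z|)^{L+2}(1+|\zeta|)^{-L})$.
Then
\begin{equation}\label{stat}
\int g\,e^{itf_\zeta}\,dz=\frac{2\pi g(0)}{t\,|\det f_\zeta''(0)|^{1/2}}
+O\bigl(t^{-2}(1+|\zeta|)^{-L}\bigr).
\end{equation}
For the part $g\chi(|z|)$, this is the stationary phase formula at a critical
point of signature zero. It is uniform because the phases are bounded in
$C^\infty$ on the unit disc and $|\nabla f_\zeta|\gtrsim|z|$ (H\"ormander,
1990, Theorem 7.7.5). For the other part, integrate by parts $L+5$ times along
$\nabla f_\zeta$, gaining $(t|z|)^{-1}$ each time.

Apply \eqref{stat} to $a$, and to the integrals obtained by differentiating
$a$. Differentiation of the exponential produces a factor $t$, but also a
factor $f_\zeta$ or $\nabla_\zeta f_\zeta$ that vanishes at $z=0$. Hence
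\[
|a|+t|\partial_ta|+|\nabla_\zeta a|\lesssim(1+|\zeta|)^{-L}.
\]
Set $b_{j,m}(\tau)=e^{-2\pi in\,m\cdot\bp}a(R\tau,2\pi m/\tau)$. This satisfies
\eqref{symb}.

Next, $\Psi_\ep(\zeta)=\ep^{-2}\Psi_1(\ep\zeta)$. Since
$\nabla\Psi_1=-(\nabla G)^{-1}$, the third derivatives of $\Psi_1$ are bounded,
and near $0$
\[
\Psi_1(\zeta)=-Q(A^{-1}\zeta)+K(A^{-1}\zeta)+O(|\zeta|^4).
\]
So the derivatives of order $s\le2$ of
$\Gamma(\zeta)=\Psi_\ep(\zeta)+Q(A^{-1}\zeta)$ are $O(\ep|\zeta|^{3-s})$. With
$\omega_m(\tau)=R\tau\,\Gamma(2\pi m/\tau)$ we obtain the stated phase and the
second bound in \eqref{symb}. Finally, $\omega_m(\tau)\to K(v_m)/\tau^2$, and
for $j=0$ \eqref{stat} gives
$a(R\tau,2\pi m/\tau)\to2\pi|\det A|^{-1/2}\varphi(v_m/\tau)$. This is
\eqref{coef}.
\end{proof}

Fine asymptotics for pairs of close values of a binary form are known under
Diophantine conditions (Eskin, Margulis and Mozes, 2005). We need only an
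elementary upper bound, which requires no such condition.

\begin{lemma}\label{lem.count}
Uniformly in $s\in\R$ and $J\ge1$, there are $O(J^2\log^2(2J))$ pairs with
$|m|,|l|\le J$ and $|q(m)-q(l)-s|\le1$.
\end{lemma}

\begin{proof}
Sort the values $q(m)$ into unit intervals. The Cauchy--Schwarz inequality then
reduces the claim to $s=0$. We have $q(m)-q(l)=\mathcal B(m-l,m+l)$, with
$\mathcal B$ a non-degenerate symmetric bilinear form. So we count integer
vectors with $|y|,|z|\le2J$ and $|\mathcal B(y,z)|\le1$.

There are $O(J^2)$ pairs with $y=0$ or $z=0$. Otherwise $y,z$ are positive
multiples of primitive vectors $y_0,z_0$ with $|\mathcal B(y_0,z_0)|\le1$, and
we may assume $|y_0|\le|z_0|$. Fix $y_0$ and a power of two $W\ge|y_0|$. The
convex set $\{z:|z|\le W,\ |\mathcal B(y_0,z)|\le1\}$ contains $0$ and has area
$O(W/|y_0|)$. If its integer points are collinear, at most two are primitive.
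If not, Pick's theorem bounds their number by twice the area plus two. Thus
there are $O(W/|y_0|)$ choices of $z_0$ with $W/2<|z_0|\le W$. Each gives
$O(J^2/(W|y_0|))$ pairs $(y,z)$. It remains to sum $J^2|y_0|^{-2}$ over $y_0$
and $W$.
\end{proof}

\begin{lemma}\label{lem.mean}
For $\ep\le\tau\le1$ we have $S_j(\tau)=O(\tau^3)$. For every $\delta>0$,
\begin{align}
\int_H^{2H}|S_j(\tau)|^2\,d\tau&\lesssim H^{3+\delta}(1+H^2/R),
&& H\ge1,\label{ms}\\
\int_{RH}^\infty|\psi_0(t)|^2\,\frac{dt}{t^2}&\lesssim R^{-3}H^{-1+\delta},
&&1\le H\le R^{1/3}.\label{tail}
\end{align}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{symb}. For the others we may take $\delta$
small and lose a constant multiple of it in the exponent.

Let $J=H^{1+\delta}$ and $\tau\in[H,2H]$. By \eqref{symb}, the terms of $S_j$
with $|m|>J$ total $O(1)$. Expand the squared modulus of the remaining sum. The
pair $(m,l)$ has phase
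\[
\vartheta=R\,[q(m)-q(l)]/\tau+\omega_m-\omega_l ,
\]
and its integral is $O(H)$. Put $s=|q(m)-q(l)|$ and
$s_0=C(1+H^{2+3\delta}/R)$, with $C$ large. If $s\ge s_0$, then \eqref{symb}
gives $|\vartheta'|\asymp Rs/H^2$ and $|\vartheta''|\lesssim Rs/H^3$. One
integration by parts then bounds the integral by $O(H^2/(Rs))$. By
Lemma~\ref{lem.count}, the sum over all pairs is
\[
\lesssim J^2\log^2(2J)\,\bigl[Hs_0+H^2R^{-1}\log(2J)\bigr],
\]
which proves \eqref{ms}.

Put $t_0=R^{5/3}$. Summing \eqref{ms} over dyadic intervals up to $R^{2/3}$
gives
\[
\int_{RH}^{t_0}|\psi_0|^2\frac{dt}{t^2}
\lesssim R^{-3}\bigl(H^{-1+\delta}+R^{-1/3+\delta}\bigr),\qquad
\int_0^{t_0}|\psi_0|^2\,dt\lesssim R^\delta .
\]
As $A\Sigma$ is invertible, $\E e^{itT}=O(1/(1+|t|))$. So
$\phi_n(t)=\E e^{itT_n}$ also satisfies
$\int_0^{t_0}|\phi_n|^2\lesssim R^\delta$.

Beyond $t_0$ we use Wiener's positivity argument. The function $|\phi_n|^2$ is
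a characteristic function, and $\Pi(t)=(1-|t|/t_0)_+$ has a non-negative
Fourier transform. Hence, for all $y$,
\[
\int\Pi(t-y)|\phi_n(t)|^2\,dt\le\int\Pi(t)|\phi_n(t)|^2\,dt\lesssim R^\delta .
\]
Therefore
$\int_{t_0}^\infty|\psi_0|^2t^{-2}\,dt\lesssim t_0^{-2}R^\delta
=R^{-3}R^{-1/3+\delta}$. Since $R^{-1/3+\delta}\le H^{-1+3\delta}$, we get
\eqref{tail}.
\end{proof}

The lower bounds require that the terms sharing one value of $q$ do not always
cancel. Put
\[
\Theta_{s,\beta}(\tau)=\sum_{q(m)=s}e^{-2\pi i\,m\cdot\beta}e^{-\lambda_m/\tau^2},
\qquad\tau>0 .
\]

\begin{lemma}\label{lem.theta}
For every $\beta\in\R^2$ and every $m_0\in\Z^2\setminus\{0\}$, there is an
integer $j\ge1$ such that $\Theta_{j^2q(m_0),\beta}$ is not identically zero.
\end{lemma}

\begin{proof}
The quadratic form $q_+(m)=\operatorname{Re}\lambda_m$ is positive definite,
and $q$ is indefinite. By simultaneous diagonalization, the set
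\[
\mathcal Z=\{z\in\R^2:q_+(z)=q_+(m_0),\ q(z)=q(m_0)\}
\]
has at most four points. Dirichlet's approximation theorem gives $j\ge1$ with
$\cos(2\pi jz\cdot\beta)>0$ for all $z\in\mathcal Z$. Collect equal exponents
and write $\Theta_{j^2q(m_0),\beta}=\sum_\lambda c_\lambda e^{-\lambda y}$,
where $y=\tau^{-2}$. The coefficient belonging to $\lambda_{jm_0}$ is a sum
over a non-empty subset of $j\mathcal Z$, so its real part is positive.

Let $\lambda_*$ be the least real part of an exponent with $c_\lambda\ne0$. As
$y\to\infty$, the series multiplied by $e^{\lambda_*y}$ is a non-zero
trigonometric polynomial plus $o(1)$. It therefore does not tend to zero.
\end{proof}

For a fixed smooth, real, even function $\kappa$ supported in $[-1,1]$, let
$D_{n,H}$ be the function with Fourier transform
$i\psi_0(t)\kappa(t/(RH))/t$. We use two choices of $\kappa$. One is $\chi$.
The other is the characteristic function of a symmetric random variable $Z$
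with a Schwartz density, such as a normalized convolution square of
$\chi(2\,\cdot)$. For the second choice,
$D_{n,H}(x)=\E D_n(x-Z/(RH))$.

\begin{lemma}\label{lem.sup}
Let $X$ be Diophantine, and put $z(x)=\min\{1,|x|+R^{-1/2}\}$. Uniformly for
$x\in\R$ and $1\le H\le R^{1/3}\log(eR)$,
\[
|D_{n,H}(x)|\lesssim z(x)^{1/10}R^{-3/2}H^{1/2}.
\]
\end{lemma}

\begin{proof}
The larger of $|\det(\xi,m)|$ and $|\det(\eta,m)|$ is $\asymp|m|$, so
$|q(m)|\gtrsim|m|^{-1/2}$. For $|m|\le2J$, each unit interval contains $O(J)$
of the numbers $\det(\xi,m)$. These numbers are $\gtrsim J^{-3/2}$ away from
each other and from $0$. Treating those in $(-1,1)$ separately, we find
\[
\sum_{|m|\le2J}|\det(\xi,m)|^{-3/5}
\lesssim J\cdot J^{2/5}+J^{9/10}J^{2/5}\lesssim J^{7/5}.
\]
The same holds for $\eta$. Thus
$\sum_{J\le|m|\le2J}|q(m)|^{-3/5}\lesssim J^{4/5}$, and
\begin{equation}\label{dioph}
\sum_m|q(m)|^{-3/5}(1+|m|/h)^{-2}\lesssim h^{4/5},\qquad h>0 .
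\end{equation}

By Fourier inversion and Lemma~\ref{lem.four},
$|D_{n,H}(x)|\lesssim\ep^2\log R+\ep\sum_h\sum_m|I_{h,m}|$. Here $h$ runs over
the numbers $\ep,2\ep,4\ep,\dots$ not exceeding $H$, and
\[
I_{h,m}=\int_h^{2h}e^{i\vartheta(\tau)}b_{0,m}(\tau)\kappa(\tau/H)
\frac{d\tau}{\tau^2},\qquad
\vartheta(\tau)=\frac{Rq(m)}\tau+\omega_m(\tau)-R\tau x .
\]
On $|t|\le1$ we used $|\psi_0(t)|\le|t|\sup_{[-1,1]}|\psi_1|$. By \eqref{symb}
with $L$ large, the integrals with $|m|>hR^{1/100}$ total $O(\ep)$.

For the other integrals, $h\ge R^{-1/100}$ and
\[
\frac{|m|^3}{Rh|q(m)|}\lesssim|m|^{5/2}R^{-99/100}=o(1).
\]
So the first two derivatives of $\omega_m$ are negligible beside those of
$Rq(m)/\tau$. In particular $|\vartheta''|\asymp R|q(m)|/h^3$, and van der
Corput's lemma gives
\begin{equation}\label{vdc}
|I_{h,m}|\lesssim(1+|m|/h)^{-3}(Rh|q(m)|)^{-1/2}.
\end{equation}
Write $z=z(x)$. We claim that
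\begin{equation}\label{vdc2}
|I_{h,m}|\lesssim(1+|m|/h)^{-2}(Rh|q(m)|)^{-1/2}
\bigl(zh^2/|q(m)|\bigr)^{1/10}.
\end{equation}
This follows from \eqref{vdc} if $|q(m)|\le Czh^2$. It also follows if $z=1$,
because $|q(m)|\lesssim|m|^2$. In the remaining case $|x|\le z$, so for large
$C$ we have $|\vartheta'|\gtrsim R|q(m)|/h^2$. The first derivative test then
improves \eqref{vdc} by the factor $(h/(R|q(m)|))^{1/2}$. As $zhR\ge1$, this
factor is at most $(zh^2/|q(m)|)^{1/2}$, and \eqref{vdc2} follows.

By \eqref{dioph}, the sum of \eqref{vdc2} over $m$ is
$O(z^{1/10}(h/R)^{1/2})$. Summing over $h$ proves the lemma, since
$\ep^2\log R\lesssim z^{1/10}R^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}]
\emph{Part (a).} The upper bounds follow from Lemma~\ref{lem.dav}. Let $I$ be a
compact interval on which the density of $T$ is bounded below by a positive
constant. For $|\ep v|\le\rho$ we have $|G_\ep(v)|\gtrsim v^2$, so only $O(R)$
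such points of $\Lambda_n$ are mapped into $I$. The event $|\ep V_n|>\rho$ has
exponentially small probability. Up to an exponentially small error, the
distribution function of $T_n$ is therefore constant on each of $O(R)$
intervals partitioning $I$. An interval of length $h$ contributes
$\gtrsim h^2$ to the $L^1$ distance from the distribution function of $T$. By
the Cauchy--Schwarz inequality, $\int_I|D_n|\gtrsim1/R$. H\"older's inequality
gives the lower bound for every $r$.

In the rest of the proof $d=2$.

\medskip\noindent
\emph{Lower bounds in (b), (c) and (e).} We show, for $1\le r\le\infty$, that
$\Delta_{n,r}\gtrsim R^{-3/2}$ always, and that
$\Delta_{n,r}\gtrsim R^{-1-1/r}$ under resonance. By compactness it suffices to
argue along a subsequence on which $n\bp\to\beta$ modulo $\Z^2$.

Suppose that $\Theta_{s,\beta}\not\equiv0$. Choose $g\in C_c^\infty(0,\infty)$
with $\int g\,\Theta_{s,\beta}\,d\tau/\tau\ne0$, and put
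\[
f_n(x)=R\int g(\tau)e^{iR(\tau x-s/\tau)}\,d\tau .
\]
By Lemma~\ref{lem.four}, dominated convergence and the Riemann--Lebesgue lemma,
\[
\E f_n(T_n)-\E f_n(T)
=\int g(\tau)e^{-iRs/\tau}S_0(\tau)\frac{d\tau}\tau+O(\ep)
\longrightarrow\gamma\int g\,\Theta_{s,\beta}\frac{d\tau}\tau\ne0 .
\]
The left side is $-\int f_n'D_n$. Hence
$\Delta_{n,r}\gtrsim1/\|f_n'\|_{r^*}$, where $1/r+1/r^*=1$.

Lemma~\ref{lem.theta} always allows a choice $s\ne0$. Then
$|f_n'(x)|\lesssim R^{3/2}/(1+x^2)$, by van der Corput's lemma for bounded $x$
and by two integrations by parts for large $|x|$. Under resonance,
Lemma~\ref{lem.theta} also allows $s=0$. Then $f_n'(x)$ is $R^2$ times a fixed
Schwartz function of $Rx$, so $\|f_n'\|_{r^*}\lesssim R^{1+1/r}$. Both lower
bounds follow.

\medskip\noindent
\emph{The formula in (b).} By Lemma~\ref{lem.count},
$\sum_{q(m)=q(l)}(|m|+|l|)^{-3}<\infty$. So \eqref{defA} converges absolutely
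and uniformly. For $\operatorname{Re}\lambda>0$ we have
$\int_0^\infty e^{-\lambda/\tau^2}\tau^{-4}\,d\tau
=\frac14\sqrt\pi\,\lambda^{-3/2}$, and therefore
\begin{equation}\label{Aint}
\CA(\beta)=\frac{\gamma^2}\pi\sum_s\int_0^\infty
|\Theta_{s,\beta}(\tau)|^2\frac{d\tau}{\tau^4},
\end{equation}
where $s$ runs over the values of $q$. This is positive by
Lemma~\ref{lem.theta}.

Plancherel's formula gives
$\Delta_{n,2}^2=\pi^{-1}\int_0^\infty|\psi_0|^2t^{-2}\,dt$. The range $t\le1$
and the remainder in Lemma~\ref{lem.four} contribute $O(\ep^2)$ to the $L^2$
norm. By Lemma~\ref{lem.mean}, for each fixed $H\ge1$,
\[
R^3\Delta_{n,2}^2=\frac1\pi\int_{1/H}^H|S_0(\tau)|^2\frac{d\tau}{\tau^4}
+O(H^{-1/2})+o(1).
\]
Expand the square and use \eqref{symb} and \eqref{coef}. The pairs with
$q(m)\ne q(l)$ contribute $o(1)$, by the Riemann--Lebesgue lemma. Up to $o(1)$,
the others give \eqref{Aint} at $\beta=n\bp$, with the integrals restricted to
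$[1/H,H]$. As $H\to\infty$ this converges to $\CA(\beta)$ uniformly in $\beta$,
which proves the formula.

\medskip\noindent
\emph{Upper bounds in (b) and (c).} Take $\kappa(t)=\E e^{itZ}$ and
$H=R^{1/2}$. A shift by $y$ changes a distribution function by $|y|$ in $L^1$,
so $\|D_n-D_{n,H}\|_1\lesssim R^{-3/2}$. By the Cauchy--Schwarz inequality and
Plancherel's formula,
\[
\|D_{n,H}\|_1\lesssim\|\widehat D_{n,H}\|_2+\|(\widehat D_{n,H})'\|_2 .
\]
On $|t|\le1$ both functions on the right are $O(\ep^2)$, because
$\psi_0(t)/t=i\int_0^1\psi_1(st)\,ds$ and $\psi_1'=i\psi_2$. On
$1\le|t|\le R^{3/2}$ they are $O((|\psi_0|+|\psi_1|)/|t|)$, and elsewhere they
vanish. Lemmas~\ref{lem.four} and~\ref{lem.mean} now give
$\Delta_{n,1}\lesssim R^{-3/2}$. We already know that
$\Delta_{n,2}\lesssim R^{-3/2}$, and Lemma~\ref{lem.dav} gives
$\Delta_{n,\infty}\lesssim R^{-1}$. Interpolation completes (b) and (c).

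\medskip\noindent
\emph{Part (d).} By Lemma~\ref{lem.red}, it suffices to prove
$\CE(w\one_{E_n})=o(\ep)$ for $E_n=\{G_\ep\le s_n\}$, along any subsequence on
which $s_n\to s_*\in[-\infty,\infty]$. Fix a small $\delta>0$. By
Lemma~\ref{lem.dav}, the parts $w\chi(|v|/\delta)$ and
$w[1-\chi(\delta|v|)]$ of $w$ contribute at most $C\delta\ep$ for large $n$,
with $C$ independent of $\delta$. In the remaining part, the term $\ep P$
contributes $O(\ep^2)$. By a partition of unity, it is now enough to prove
$\CE(g\one_{E_n})=o(\ep)$ for a fixed smooth $g\ge0$ supported close to a point
$v^0\ne0$.

If $Q(v^0)\ne s_*$, the indicator is eventually constant on the support of $g$,
and the error is $O(\ep^2)$. Let $Q(v^0)=s_*$. We have $\nabla Q(v^0)\ne0$, and
$G_\ep\to Q$ locally with all derivatives. After permuting or reflecting the
coordinates, $E_n$ is locally $\{v_2\le f_n(v_1)\}$, where $f_n\to f$ in $C^2$
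and the graph of $f$ lies in $\{Q=s_*\}$. The slope $f'$ is irrational almost
everywhere. For $s_*\ne0$ this is because $f''\ne0$. For $s_*=0$ the graph is
orthogonal to $\xi$ or $\eta$, and $X$ is not resonant.

Let $B(y)=y-\lfloor y\rfloor-\frac12$. Euler--Maclaurin summation in $v_2$, and
then in $v_1$ for the integral term, gives
\[
\CE(g\one_{E_n})=-\ep^2\sum_{v_1}g(v_1,f_n(v_1))\,
B\bigl(Rf_n(v_1)+\beta_n\bigr)+O(\ep^2).
\]
Here $v_1$ runs over a progression of step $\ep$, and $\beta_n$ is the shift of
the lattice. For fixed $J$, uniformly in $v_1$ and $0\le j<J$,
\[
Rf_n(v_1+j\ep)=Rf_n(v_1)+jf'(v_1)+o(1).
\]
Summing in blocks of length $J$, we get for each integer $h\ne0$
\[
\limsup_n\Bigl|\ep\sum_{v_1}g(v_1,f_n(v_1))e^{2\pi ihRf_n(v_1)}\Bigr|
\le\int g(y,f(y))\Bigl|\frac1J\sum_{j=0}^{J-1}e^{2\pi ihjf'(y)}\Bigr|\,dy .
\]
The right side tends to $0$ as $J\to\infty$. By Weyl's criterion, the measures
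giving mass $\ep g(v_1,f_n(v_1))$ to $Rf_n(v_1)+\beta_n$ modulo $1$ converge
weakly to a multiple of Lebesgue measure. Since $B$ is Riemann integrable with
mean zero, $\CE(g\one_{E_n})=o(\ep)$.

\medskip\noindent
\emph{Upper bounds in (e).} Choose $x_0$ with
$|D_n(x_0)|\ge\frac23\Delta_{n,\infty}$, and put $z=z(x_0)$ and
$H=R^{1/3}\log(e/z)$. Take $\kappa(t)=\E e^{itZ}$, and fix $a$ with
$\Pr(|Z|\le a)\ge3/4$. Let $x=x_0\pm a/(RH)$, with the sign of $D_n(x_0)$. The
monotonicity of distribution functions gives the usual smoothing inequality
\[
|D_{n,H}(x)|\ge\tfrac14\Delta_{n,\infty}-\Pr\bigl(|T-x_0|\le2a/(RH)\bigr).
\]
The pair $(W_U,W_Y)$ is non-degenerate, so the density of $T$ at $y$ is
\[
\lesssim\int e^{-c_0(u^2+y^2/u^2)}\frac{du}{|u|}\lesssim\log(e+1/|y|).
\]
Considering $|x_0|\ge R^{-1/2}$ and $|x_0|<R^{-1/2}$ separately, we see that
the probability above is $O(\log(e/z)/(RH))=O(R^{-4/3})$. Since $z(x)\asymp z$,
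Lemma~\ref{lem.sup} gives
\[
|D_{n,H}(x)|\lesssim z^{1/10}\log^{1/2}(e/z)\,R^{-4/3}\lesssim R^{-4/3}.
\]
Thus $\Delta_{n,\infty}\lesssim R^{-4/3}=n^{-2/3}$.

Finally let $2<r<4$ and $\kappa=\chi$. Let $H_1$ be the largest power of two
not exceeding $R^{1/3}$, and write
\[
D_n=D_{n,2}+\sum_{H=2,4,\dots,H_1/2}(D_{n,2H}-D_{n,H})+(D_n-D_{n,H_1}).
\]
Assign the scale $H=1$ to the first term and $H=H_1$ to the last. By
Lemma~\ref{lem.sup} and the bound just proved, the term of scale $H$ has
supremum norm $O(R^{-3/2}H^{1/2})$. For $H\ge2$ its Fourier transform vanishes
on $|t|\le RH/2$. So its $L^2$ norm is $O(R^{-3/2}H^{-1/2+\delta})$, by
\eqref{tail}, or by (b) if $H=1$. Its $L^r$ norm is therefore
\[
O\bigl(R^{-3/2}H^{1/2-2/r+2\delta/r}\bigr).
\]
For small $\delta$ the exponent of $H$ is negative. Summing over $H$ gives
$\Delta_{n,r}\lesssim R^{-3/2}=n^{-3/4}$.
\end{proof}

\end{document}
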